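# Prequential posteriors learn joint forecasts from marginal scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leading generative weather models are trained with a score that examines each output coordinate separately, and are then used as joint forecasts. Such a score is blind to dependence, and in an overparameterized network its minimizers include models with the wrong correlations. We prove that the prequential posterior built from the same score nevertheless learns the joint law. Our networks have a Lipschitz core of any depth, $q$ shared parameters, and a dense layer with $l$ outputs. We assume a well-specified, nondegenerate model and a sufficiently small fixed learning rate. If $l>q$, then for almost every true output layer the posterior probability of a wrong joint law after $T$ observations is at most $T^{-(l-q)/2+o(1)}$. The cross-covariances, which are never scored, are learned at rate $T^{-(1-q/l)/2+o(1)}$, and autoregressive forecasts are consistent uniformly in the lead time. The threshold $l>q$ and the exponent $(l-q)/2$ are both sharp.

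## 1 Introduction

An ensemble forecast is a sample from a joint distribution over many locations and variables. The dependence between coordinates governs regional totals and compound extremes. In data assimilation it determines how an observation at one location corrects the state at another. It also affects every later step of an autoregressive forecast, since the whole simulated field is fed back into the model.

Deep generative forecasting models (DGFMs) can be trained by minimizing a proper scoring rule along the observed series [2, 3]. Two prominent systems, AIFS-CRPS [4] and FGN [5], use a version of the continuous ranked probability score (CRPS), computed at each coordinate and then averaged. This loss depends only on the univariate marginals of the forecast. Alet et al. [5] report that FGN nevertheless produces skilful joint forecasts, even without multi-step training, and attribute this to inductive bias. The joint quality of such ensembles continues to be examined empirically [6].

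Sinha Roy, Everitt, Robert and Dutta [1] introduced *prequential posteriors* for data assimilation with DGFMs, building on generalized Bayesian updating [7, 8]. They prove concentration when the limiting risk has a unique minimizer, and leave the verification of their conditions for deep models open. With a marginal score, uniqueness can fail even at the level of forecast laws, because networks with different joint laws can have identical losses on every data set. The data cannot revise the relative weights of such networks [9], and no bound on the excess risk can separate them.

In this work we show that the posterior still selects the correct joint law, through prior volume. A network that reproduces the marginals with the wrong dependence must carry surplus features. These impose an additional constraint on each of the $l$ rows of the output layer, whereas switching them off constrains the $q$ shared parameters only once. The correct law therefore prevails when $l>q$.

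Selection by volume is the principle behind singular learning theory [10, 11] and the emptying of surplus components in overfitted mixtures [12]. It has recently been applied to risk bounds for Gibbs posteriors [13] and to equilibrium selection [14]. Recovering a law from its projections goes back to Cramér and Wold [15], and the case of unknown directions is studied in tomography [16]. We also use a dimension count in the spirit of [17, 18], and exponential moment bounds as in [19]. The new step is a volume bound for all wrong couplings at once, obtained by averaging over the true output layer. It needs neither analyticity nor a description of the set of minimizers. We know of no earlier consistency theorem for the joint law under a posterior whose score does not identify that law within the model.

Our contributions are as follows.

1. We prove consistency of the marginal prequential posterior for the joint forecast law when $l>q$, and hence for forecasts at all lead times.
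2. We give a contraction rate for the full forecast covariance, which approaches $T^{-1/2}$ as $l/q$ grows.
3. We prove a matching lower bound, in an example where loss minimization can fail for every $l\ge2$.

Section 2 defines the posterior and states the main theorem. Section 3 shows that it is sharp, and Section 4 verifies the assumptions for fully connected networks. Section 5 discusses limitations. The appendices contain the proofs.

## 2 Marginal prequential posteriors for DGFMs

Let $Y_t\in\mathbb R^l$ be adapted to a filtration $(\mathcal F_t)$. The forecast of $Y_t$ uses an $\mathcal F_{t-1}$-measurable input $H_t\in\mathbb R^n$. The main example is the *autoregressive* case $H_t=Y_{t-\tau:t-1}$. We write $|\cdot|$ for the Euclidean or Frobenius norm.

**Deep generative forecasting models.** At input $h$, the forecast law $Q^\theta(\cdot\mid h)$ is the law of

$$
\hat Y=A\,\Phi_\eta(h,W)+\sigma Z,\qquad \Phi_\eta(h,W)=\Psi_\xi(Uh,W)\in\mathbb R^K .
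\tag{1}
$$

Here $W$ is latent noise with a fixed law, $Z\sim\mathcal N(0,I_l)$ is independent observation noise, and $\sigma>0$ is known. The *core* $\Psi_\xi$ is a network with weights $\xi\in\mathbb R^d$. The output layer $A\in\mathbb R^{l\times K}$ has rows $a_i^\top$, and $\theta=(\eta,A)$. We allow two kinds of input layer.

- *Fixed input layer.* Here $U=I_n$ and $\eta=\xi$, so any encoder is part of the core. We set $q=d$.
- *Dense input layer.* Here $U\in\mathbb R^{m\times n}$ is trainable, $m\le n$, and $\eta=(U,\xi)$. We set $q=d+m^2$.

We call $q$ the number of shared parameters. In the second case it does not depend on the input dimension $n$.

### 2.1 The marginal prequential posterior

Let $F_i^\theta(\cdot\mid h)$ be the distribution function of $\hat Y_i$. The loss at time $t$ is the averaged CRPS,

$$
\ell_t(\theta)=\frac1l\sum_{i=1}^l\int_{\mathbb R}\big(F_i^\theta(x\mid H_t)-\mathbf 1\{Y_{t,i}\le x\}\big)^2dx .
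$$

Each summand is half the univariate energy score, so it can be estimated without bias from two simulations. With $L_T=\sum_{t\le T}\ell_t$, a prior $\pi$ and a learning rate $\gamma$, the prequential posterior of [1] is

$$
\pi_T(d\theta)\propto\exp\{-\gamma L_T(\theta)\}\,\pi(d\theta).
$$

### 2.2 Consistency for the joint forecast

The following example shows what has to be overcome.

**Example.** Suppose the true field is $A^*\Phi^*(h,W)+\sigma Z$. A wider network can compute two copies $\Phi^*(h,W_1)$ and $\Phi^*(h,W_2)$ with independent noise, and let each output read either copy. All $2^l$ assignments have exactly the true marginals. All but two of them split the field into two conditionally independent parts.

We make the following assumptions.

**A1** The vector $\xi$, the matrix $U$ (if trainable) and each row $a_i$ range over closed balls centred at the origin. The radius for the rows is $B$. On the resulting set $\Theta$, the prior density is bounded above and away from zero. The learning rate satisfies $0<\gamma\le1/\{16(B+\sigma)\}$.

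**A2** The core is measurable, $|\Psi_\xi|\le1$, and for some constants $C_0,c_0$,

$$
\mathbb E|\Psi_\xi(z,W)-\Psi_{\xi'}(z',W)|\le C_0(1+|z|+|z'|)^{c_0}\,(|\xi-\xi'|+|z-z'|).
$$

**A3** For some interior point $\eta^*$ and some $k\le\min(K,l)$, we have $\Phi_{\eta^*}=(\Phi^*,0)$ with $\Phi^*\in\mathbb R^k$. Given $\mathcal F_{t-1}$, the observation $Y_t$ has the law $P(\cdot\mid H_t)$ of $A^*\Phi^*(H_t,W)+\sigma Z$. The rows $a_i^*$ of $A^*\in\mathbb R^{l\times k}$ satisfy $|a_i^*|<B$.

**A4** There are a nondegenerate, centred, isotropic Gaussian law $\nu$ on $\mathbb R^n$, an integer $\tau\ge1$ and $c_1>0$ such that $\mathbb P(H_{t+\tau}\in\cdot\mid\mathcal F_{t-1})\ge c_1\nu$ for all $t$. Moreover $|H_t|=O(\log t)$ almost surely.

**A5** The $k$ components of $\mu^*(h)=\mathbb E\,\Phi^*(h,W)$ are linearly independent functions. For a dense input layer we also require, for some $m_0\le m$, that:

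- $\Psi_{\xi^*}(z,w)$ depends on $z$ only through its first $m_0$ coordinates;
- the first $m_0$ rows of $U^*$ span an $m_0$-dimensional space $V$;
- there is no nonzero $v\in V$ such that $\mu^*$ is constant along all lines parallel to $v$.

**Remark 1.** In the autoregressive case A4 is automatic. For every $\theta$ and $h$, the law $Q^\theta(\cdot\mid h)$ is a mixture of laws $\mathcal N(x,\sigma^2I)$ with $|x|\le B\sqrt l$. Since $|y-x|^2\le2|y|^2+2|x|^2$, it dominates a fixed multiple of $\mathcal N(0,\sigma^2I/2)$. Iterating $\tau$ times gives the minorization with $\nu=\mathcal N(0,\sigma^2I_n/2)$. The growth bound follows from Gaussian tails and the Borel–Cantelli lemma.

**Remark 2.** Some condition like A5 is necessary. Suppose one feature is symmetric noise, independent of the input and of the other features. Changing the sign of its weight in one row preserves the loss and the uniform prior, but generically changes the joint law. Thus it matters that noise enters before the last nonlinearity.

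The target of inference is the compact set

$$
\Theta^*=\{\theta\in\Theta:\ Q^\theta(\cdot\mid h)=P(\cdot\mid h)\text{ for all }h\},
$$

which contains $\theta^*=(\eta^*,(A^*,0))$. The score only measures the marginal risk

$$
R(\theta)=\int D(\theta,h)\,\nu(dh),\qquad D(\theta,h)=\frac1l\sum_{i=1}^l\int\big(F_i^\theta-F_i^{\theta^*}\big)^2(x\mid h)\,dx .
$$

By the example, $\{R=0\}$ can be much larger than $\Theta^*$.

To measure surplus features, let $\mu_\eta(h)=\mathbb E\,\Phi_\eta$, $S_\eta(h)=\mathbb E\,\Phi_\eta\Phi_\eta^\top$ and $S^*(h)=\mathbb E\,\Phi^*\Phi^{*\top}$, with expectations over $W$. Define

$$
N_\eta=\Big(\int\mu^*\mu^{*\top}d\nu\Big)^{-1}\int\mu^*\mu_\eta^\top d\nu,\qquad \Delta_\eta(h)=S_\eta(h)-N_\eta^\top S^*(h)N_\eta .
$$

The $k\times K$ matrix $N_\eta$ translates a row of the model into the row of the truth that best matches its mean. The matrix $\Delta_\eta$ is the remaining mismatch in second moments. Write $\|\cdot\|$ for the norm of $L^2(\nu)$ and $\Delta_\eta[f]=\int f\Delta_\eta\,d\nu$, and set

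$$
s(\eta)=\sup_{\|f\|\le1}\ \big\{\text{second largest singular value of }\Delta_\eta[f]\big\},
$$

with $s=0$ if $K=1$. The quantities $N_\eta$, $\Delta_\eta$ and $s(\eta)$ are continuous in $\eta$ and do not depend on $A^*$.

Below, "almost every $A^*$" refers to Lebesgue measure, with the network, $\Phi^*$, $\pi$ and $\nu$ held fixed. The first lemma says that the posterior drives both $R$ and $s$ to zero when $l>q$.

**Lemma 1.** *Assume A1–A5. For almost every $A^*$, with probability one, for all $\alpha\in(0,1/2)$ and $\epsilon>0$,*

$$
\pi_T\big(R(\theta)>T^{-1+\epsilon}\ \text{ or }\ s(\eta)>T^{-\alpha}\big)\le T^{-(l-q)/2+\alpha l+o(1)} .
$$

The second says that these two quantities together determine the joint law.

**Lemma 2.** *Assume A1–A5 and $l>q$. For almost every $A^*$, every $\theta\in\Theta$ with $R(\theta)=0$ and $s(\eta)=0$ belongs to $\Theta^*$. If $K=k$, the condition $R(\theta)=0$ alone suffices.*

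Let $\Sigma_\theta(h)$ be the $l\times l$ covariance matrix of $Q^\theta(\cdot\mid h)$. Our main result is the following.

**Theorem 3.** *Assume A1–A5 and $l>q$. For almost every $A^*$, with probability one, for every $\epsilon>0$,*

$$
\pi_T\big(\operatorname{dist}(\theta,\Theta^*)\ge\epsilon\big)\le T^{-(l-q)/2+o(1)},
\tag{2}
$$

*and*

$$
\pi_T\big(\|\Sigma_\theta-\Sigma_{\theta^*}\|>T^{-\frac12(1-q/l)+\epsilon}\big)\longrightarrow0 .
\tag{3}
$$

The procedure does not use $k$ or $m_0$, and the prior needs no sparsity or shrinkage component.

In the autoregressive case, a posterior predictive trajectory is obtained by drawing $\theta\sim\pi_T$ and iterating (1) from $H_{T+1}$.

**Corollary 4.** *In the autoregressive case of Theorem 3, fix $r\ge1$. Let $\hat P_{T,j}$ be the posterior predictive law of $Y_{T+j+1:T+j+r}$, and let $P_{T,j}$ be its true conditional law given $\mathcal F_T$. Then*

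$$
\sup_{j\ge0}\ d_{\mathrm{TV}}(\hat P_{T,j},P_{T,j})\longrightarrow0\quad\text{in probability.}
$$

Scoring one coordinate at a time, one step ahead, therefore suffices for joint forecasts in space and time, including the long-run climate.

**Remark 3.** The proof of Theorem 3 uses only A4 and the conditional marginals of $Y_t$. The conclusion thus holds even if each coordinate is measured on a separate replicate with the same input. For the same reason, the theorem describes an inductive bias and is not a test of dependence. If the data had these marginals and another copula, the posterior would still converge to $P$. The exceptional null set also has content: if each output reads a single true feature, the marginals do not reveal how the features are coupled.

## 3 Sharpness of the threshold

We now build the example of Section 2.2 into a model with any given $q\ge1$.

**A network with a duplicated feature.** Take a fixed input layer, $K=2$, $|\xi|\le2$ in $\mathbb R^q$, and the uniform prior. Let $W_1,W_2$ be independent uniform signs. Let $\psi_0,\psi_1,\psi_2:\mathbb R^n\to[0,1/2]$ be nonzero Lipschitz functions with disjoint supports. Put

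$$
\beta(\xi)=|\xi|(1-|\xi|)_+,\qquad g(\xi)=\min(1,2|\xi|),\qquad \phi_\xi(h,w)=\psi_0(h)+\beta(\xi)\psi_1(h)+w\psi_2(h),
$$

$$
\Phi_\xi(h,W)=\big(\phi_\xi(h,W_1),\ g(\xi)\,\phi_\xi(h,W_2)\big).
$$

The truth is $\xi^*=0$, so $k=1$ and $\mu^*=\psi_0$. With autoregressive inputs and $\gamma$ as in A1, all of A1–A5 hold.

**Theorem 5.** *In this model let $l\ge2$ and $0<|a_i^*|<B$ for all $i$. There are $\epsilon,c>0$ such that, for every $T\ge1$:*

1. *whatever the data, $L_T$ has a global minimizer at distance at least $\epsilon$ from $\Theta^*$;*
2. *with probability at least $1/2$,*

$$
\pi_T\big(\operatorname{dist}(\theta,\Theta^*)\ge\epsilon\big)\ge c\,\min\{1,\,T^{-(l-q)/2}\}.
$$

Hence the posterior can be inconsistent whenever $2\le l\le q$, and the exponent in (2) cannot be improved when $l>q$. In the latter range the posterior is consistent while a sequence of exact loss minimizers is not.

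## 4 Marginal prequential posteriors for fully connected networks

**The forecasting model.** Consider an autoregressive multilayer perceptron with Lipschitz activations. Suppose its last hidden activation is bounded and its latent noise is integrable. The first weight matrix is $U$, the last is $A$, and everything in between is the core.

**Verification of the regularity conditions.** After rescaling the features, A2 holds with $c_0=1$, by induction over the layers. Remark 1 gives A4. For tanh activations, A3 holds whenever the data come from a network of the same depth that is no wider and whose weights lie inside the chosen balls: give the surplus units zero weights and biases. Only A5 restricts the true network further. It holds with $m_0=k$, for example, for features proportional to

$$
\tanh\big(c_j\tanh(u_j^\top h+b_j)+v_j^\top W+b_j'\big),\qquad j=1,\dots,k,
$$

where $c_j\ne0$ and the $u_j$ are linearly independent. Indeed, the mean of the $j$th feature is then a strictly monotone function of $u_j^\top h$.

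**Size of the threshold.** Take two hidden layers of widths $m=8$ and $K=16$, with four noise variables entering the second. Then $d=8+16\cdot13=216$ and $q=280$. On a $32\times64$ grid with three input fields, the network has $82{,}136$ weights and $l=2048$ outputs. The covariance rate in (3) is then faster than $T^{-0.43}$.

## 5 Conclusion

A prequential posterior can be consistent for more than its score identifies. For DGFMs with a dense output layer, the coordinatewise CRPS suffices to learn the joint forecast once the outputs outnumber the shared parameters, and in general not before. In an overparameterized network the selection comes from integrating over the weights, and loss minimization need not reproduce it.

The result concerns the exact posterior of a well-specified model, with known observation noise and the learning rate of A1. It does not cover AIFS-CRPS or FGN themselves, which share decoder weights across grid points and are trained by gradient descent. It also does not cover the Lorenz 96 network of [1], where $l<q$. Whether weight-sharing decoders, or stochastic gradient training, make the same selection remains open.

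## References

[1] S. Sinha Roy, R. G. Everitt, C. P. Robert, R. Dutta. Prequential posteriors. arXiv:2511.17721, 2025.

[2] L. Pacchiardi, R. A. Adewoyin, P. Dueben, R. Dutta. Probabilistic forecasting with generative networks via scoring rule minimization. *J. Mach. Learn. Res.* 25, 2024.

[3] T. Gneiting, A. E. Raftery. Strictly proper scoring rules, prediction, and estimation. *J. Amer. Statist. Assoc.* 102, 2007.

[4] S. Lang et al. AIFS-CRPS: Ensemble forecasting using a model trained with a loss function based on the continuous ranked probability score. arXiv:2412.15832, 2024.

[5] F. Alet et al. Skillful joint probabilistic weather forecasting from marginals. arXiv:2506.10772, 2025.

[6] L. J. Howard, E. A. Barnes. Do AI forecast ensembles sample the correct conditional distribution? arXiv:2608.08954, 2026.

[7] P. G. Bissiri, C. C. Holmes, S. G. Walker. A general framework for updating belief distributions. *J. R. Stat. Soc. B* 78, 2016.

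[8] L. Pacchiardi, S. Khoo, R. Dutta. Generalized Bayesian likelihood-free inference. *Electron. J. Stat.* 18, 2024.

[9] D. J. Poirier. Revising beliefs in nonidentified models. *Econometric Theory* 14, 1998.

[10] S. Watanabe. *Algebraic Geometry and Statistical Learning Theory.* Cambridge University Press, 2009.

[11] M. Aoyagi, S. Watanabe. Stochastic complexities of reduced rank regression in Bayesian estimation. *Neural Networks* 18, 2005.

[12] J. Rousseau, K. Mengersen. Asymptotic behaviour of the posterior distribution in overfitted mixture models. *J. R. Stat. Soc. B* 73, 2011.

[13] C. Wang, Y. Yang. PAC-Bayes bounds for Gibbs posteriors via singular learning theory. arXiv:2604.17219, 2026.

[14] D. J. Jin. Singular equilibrium and selection of narratives. arXiv:2610.11615, 2026.

[15] H. Cramér, H. Wold. Some theorems on distribution functions. *J. London Math. Soc.* 11, 1936.

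[16] S. Basu, Y. Bresler. Uniqueness of tomography with unknown view angles. *IEEE Trans. Image Process.* 9, 2000.

[17] E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12, 2002.

[18] T. Amir, S. J. Gortler, I. Avni, R. Ravina, N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*, 2023.

[19] T. Zhang. From $\epsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.* 34, 2006.

## Appendix A Proofs of the results related to joint consistency

Constants $c,C>0$ may change from line to line. They never depend on $\theta$, $T$, $\delta$ or $\rho$. After discarding a null set we assume that $A^*$ has rank $k$. We write

$$
\Lambda_T(\theta)=L_T(\theta)-L_T(\theta^*),\qquad D_{1:T}(\theta)=\sum_{t\le T}D(\theta,H_t).
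$$

Put $\kappa=0$ for a fixed input layer and $\kappa=m_0(n-m)$ for a dense one.

### A.1 Inequalities for the CRPS

**Lemma 6.** *Let $X,X'$ take values in $[-B,B]$, and let $Z$ be an independent standard normal variable. Let $F,G$ be the distribution functions of $X+\sigma Z$ and $X'+\sigma Z$, and let $D=\int(F-G)^2$. Then $D\le2B$, and for $\epsilon\in(0,1)$ and $r=1,2$,*

$$
\sqrt D\le C\,\mathbb E|X-X'|,\qquad |\mathbb EX^r-\mathbb EX'^r|\le CD^{(1-\epsilon)/2}.
$$

*Moreover $D=0$ if and only if $X$ and $X'$ have the same law.*

*Proof.* We have $D\le\int|F-G|\le\mathbb E|X-X'|\le2B$. The distribution functions of $\mathcal N(x,\sigma^2)$ and $\mathcal N(x',\sigma^2)$ are at $L^2$ distance at most $C|x-x'|$, so Minkowski's inequality gives the first bound.

For $r=1,2$ the noise cancels, and $\mathbb EX^r-\mathbb EX'^r=-\int rx^{r-1}(F-G)\,dx$. Write $|F-G|=|F-G|^{1-\epsilon}|F-G|^\epsilon$ and apply Hölder's inequality with exponent $2/(1-\epsilon)$ on the first factor. The remaining integral is bounded, since $|F-G|(x)\le\mathbb P(\sigma|Z|\ge|x|-B)$.

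The last claim holds because the Gaussian characteristic function has no zeros. ∎

In particular $R$ is continuous. Applying Lemma 6 to $a_i^\top\Phi_\eta$ and $a_i^{*\top}\Phi^*$, and integrating over $h$ with Jensen's inequality, gives

$$
\|a_i^\top\mu_\eta-a_i^{*\top}\mu^*\|+\|a_i^\top S_\eta a_i-a_i^{*\top}S^*a_i^*\|\le CR(\theta)^{(1-\epsilon)/2}.
$$

Now $N_\eta$ is bounded, and

$$
N_\eta a_i-a_i^*=\Big(\int\mu^*\mu^{*\top}d\nu\Big)^{-1}\int\mu^*\,(a_i^\top\mu_\eta-a_i^{*\top}\mu^*)\,d\nu .
$$

Therefore, for every $i$ and every $\epsilon\in(0,1)$,

$$
\|A\mu_\eta-A^*\mu^*\|+|N_\eta a_i-a_i^*|+\|a_i^\top\Delta_\eta a_i\|\le CR(\theta)^{(1-\epsilon)/2}.
\tag{4}
$$

**Lemma 7.** *For each $\theta$, the processes $e^{-\gamma\Lambda_T}$ and $e^{\gamma\Lambda_T-2\gamma D_{1:T}}$ are supermartingales starting at one. Moreover*

$$
\mathbb E\,e^{-\gamma\Lambda_T(\theta)}\le Ce^{-cTR(\theta)} .
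\tag{5}
$$

*Proof.* Condition on $\mathcal F_{t-1}$ and fix a coordinate. Let $F$ be its forecast distribution function, $G$ the true one, and $D=\int(F-G)^2$. Let $Y,Y'$ be independent with law $G$. Expanding the squares shows that the excess CRPS equals

$$
D-2\{u(Y)-\mathbb Eu(Y)\},\qquad u(y)=\int_y^\infty(F-G)\,dx .
$$

By Cauchy–Schwarz, $|u(Y)-u(Y')|^2\le D|Y-Y'|$. Put $b=2(B+\sigma)$. The variable $|Y-Y'|$ is stochastically dominated by $2B+\sqrt2\sigma|Z|$ with $Z$ standard normal, so $\mathbb E|Y-Y'|^j\le j!\,b^j$. Jensen's inequality, symmetry and $\binom{2j}{j}\ge2^j$ give, for all real $\lambda$,

$$
\mathbb Ee^{2\lambda(u(Y)-\mathbb Eu(Y))}\le\mathbb E\cosh\{2\lambda(u(Y)-u(Y'))\}\le\sum_{j\ge0}\frac{(4\lambda^2Db)^j\,j!}{(2j)!}\le e^{2b\lambda^2D}.
$$

Hölder's inequality over the $l$ coordinates, whatever their dependence, now yields

$$
\mathbb E\big[e^{-\lambda(\ell_t(\theta)-\ell_t(\theta^*))}\mid\mathcal F_{t-1}\big]\le\exp\{(-\lambda+2b\lambda^2)D(\theta,H_t)\}.
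$$

Since $\gamma\le1/(8b)$, the choices $\lambda=\pm\gamma$ give the two supermartingales. The choice $\lambda=2\gamma$ gives $\mathbb Ee^{-2\gamma\Lambda_T+\gamma D_{1:T}}\le1$. By Cauchy–Schwarz,

$$
\mathbb Ee^{-\gamma\Lambda_T}\le(\mathbb Ee^{-\gamma D_{1:T}})^{1/2}.
$$

Keep only the times $1+j\tau$, $j\ge1$, in $D_{1:T}$. By A4 and the boundedness of $D$,

$$
\mathbb E\big[e^{-\gamma D(\theta,H_{1+j\tau})}\mid\mathcal F_{(j-1)\tau}\big]\le1-c_1\int(1-e^{-\gamma D(\theta,h)})\,\nu(dh)\le e^{-cR(\theta)} .
$$

Successive conditioning proves (5). ∎

### A.2 Bounds on the evidence and on prior volumes

**Lemma 8.** *With probability one, $\int e^{-\gamma\Lambda_T}d\pi\ge T^{-(\kappa+q+kl)/2-o(1)}$.*

*Proof.* Fix $\epsilon>0$. Let $J$ run over the powers of two, and put $\delta=J^{-1/2-\epsilon}$. Let $\mathcal B_J$ be the set of $\theta$ for which the following lie within $\delta$ of their true values: $\xi$, the first $k$ columns of $A$, and, for a dense layer, the first $m_0$ rows of $U$.

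The true values are interior and $m_0n\le\kappa+m^2$, so $\pi(\mathcal B_J)\ge c\delta^{\kappa+q+kl}$. At the true values, the unconstrained entries have no effect on the output. Hence A2 and Lemma 6 give $D(\theta,h)\le C\delta^2(1+|h|)^{2c_0}$ on $\mathcal B_J$. By A4, $\sup_{\mathcal B_J}D_{1:2J}\to0$ almost surely.

The average of $e^{\gamma\Lambda_T-2\gamma D_{1:T}}$ under $\pi(\cdot\mid\mathcal B_J)$ is a nonnegative supermartingale starting at one. The probability that it ever exceeds $J^\epsilon$ is at most $J^{-\epsilon}$, which is summable over $J$. By the Borel–Cantelli lemma and Jensen's inequality, almost surely, for large $J$ and $J\le T\le2J$,

$$
\int e^{-\gamma\Lambda_T}d\pi\ge\frac{\pi(\mathcal B_J)}{\int e^{\gamma\Lambda_T}\,d\pi(\cdot\mid\mathcal B_J)}\ge c\,\delta^{\kappa+q+kl}J^{-\epsilon}.
$$

Let $\epsilon\downarrow0$ along a sequence. ∎

The next lemma shows that every network that fits the means pays the cost $\kappa$. This is why the input dimension does not enter the threshold. Let

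$$
\mathcal M_\delta=\Big\{\eta:\ \inf_{M\in\mathbb R^{k\times K}}\|\mu^*-M\mu_\eta\|\le\delta\Big\}.
$$

**Lemma 9.** *The Lebesgue measure of $\mathcal M_\delta$ is at most $C\delta^\kappa$.*

*Proof.* Only a dense layer with $m<n$ needs an argument. Let $\Pi_r$ be the orthogonal projection of $L^2(\nu)$ onto polynomials of degree at most $r$. A Hermite expansion shows that if a function is invariant along a direction $v$, then so is its image under $\Pi_r$.

The subspaces $\{v:\partial_v\Pi_r\mu^*=0\}$ therefore decrease with $r$. Since $\mu^*$ is continuous and $\Pi_r\mu^*\to\mu^*$ in $L^2(\nu)$, their intersection consists of the directions along which $\mu^*$ is invariant. By A5 it equals $V^\perp$. Fix $r$ for which the subspace is already $V^\perp$. Then

$$
|\operatorname{proj}_Vv|\le C\|\partial_v\Pi_r\mu^*\|\quad\text{for all }v.
$$

Let $(U,\xi)\in\mathcal M_\delta$, and let $v\in\ker U$ be a unit vector. We have $\partial_v\Pi_r(M\mu_\eta)=0$ for every $M$, and the operators $\partial_v\Pi_r$ are uniformly bounded. Thus $|\operatorname{proj}_Vv|\le C\delta$. If the columns of $E\in\mathbb R^{n\times m_0}$ form an orthonormal basis of $V$, it follows that $|\operatorname{proj}_{\ker U}E|\le C\delta$.

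For $U$ uniform on its ball, $\ker U$ is a uniformly distributed subspace of dimension $n-m$. By rotation invariance we may instead fix this subspace, with projection $\Pi$, and take $E$ to be a uniform orthonormal frame. Realize $E$ through the QR decomposition $G=ER_0$ of a standard Gaussian $n\times m_0$ matrix, in which $E$ and $R_0$ are independent. Then

$$
\mathbb P(|\Pi E|\le C\delta)\,\mathbb P(|R_0|\le1)\le\mathbb P(|\Pi G|\le C\delta)\le C'\delta^{m_0(n-m)} .\qquad∎
$$

We now come to the key estimate. Define

$$
\mathcal G_\delta(A^*)=\big\{\theta:\ \eta\in\mathcal M_\delta,\ \ |N_\eta a_i-a_i^*|\le\delta\ \text{ and }\ \|a_i^\top\Delta_\eta a_i\|\le\delta\ \text{ for all }i\big\}.
$$

**Lemma 10.** *For $\epsilon\in(0,1)$ and all $\delta,\rho>0$,*

$$
\int\pi\big(\mathcal G_\delta(A^*)\cap\{s(\eta)>\rho\}\big)\,dA^*\le C\,\delta^{\kappa+kl}\,(\delta/\rho)^{(1-\epsilon)l}.
$$

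*Proof.* We first claim that a symmetric matrix $\Delta$ with two eigenvalues $\lambda_1,\lambda_2$ of modulus greater than $\rho$ satisfies

$$
\operatorname{vol}\{a:\ |a|\le B,\ |a^\top\Delta a|\le\delta\}\le C(\delta/\rho)^{1-\epsilon}.
\tag{6}
$$

Diagonalize $\Delta$, enlarge the ball to a cube, and fix all but the two corresponding coordinates. It suffices to bound the probability that $\lambda_1X_1^2+\lambda_2X_2^2$ lies in a given interval of length $2\delta$, where $X_1,X_2$ are independent and uniform on $[-B,B]$.

Put $p=2/(1+\epsilon)<2$. The density of $X_j^2$ is a multiple of $x^{-1/2}$ on $(0,B^2)$, so it lies in $L^p$. By scaling, the density of $\lambda_jX_j^2$ has $L^p$ norm at most $C\rho^{-(1-\epsilon)/2}$. By Young's inequality the density of the sum has $L^{1/\epsilon}$ norm at most $C\rho^{-(1-\epsilon)}$. Hölder's inequality gives (6).

Now bound the prior density by a constant and integrate in the order $A^*$, $A$, $\eta$.

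- For fixed $\theta$, only the constraints $|N_\eta a_i-a_i^*|\le\delta$ involve $A^*$. They contribute at most $C\delta^{kl}$.
- For fixed $\eta$ with $s(\eta)>\rho$, choose $f$ with $\|f\|\le1$ such that (6) applies to $\Delta_\eta[f]$. Each of the $l$ rows satisfies $|a_i^\top\Delta_\eta[f]a_i|\le\delta$. The rows therefore contribute at most $C(\delta/\rho)^{(1-\epsilon)l}$.
- The integral over $\eta$ contributes at most $C\delta^\kappa$, by Lemma 9. ∎

### A.3 Proof of Lemma 1

Let $\mathcal E_T=\{R>T^{-1+\epsilon}\}\cup\{s>T^{-\alpha}\}$. This set grows as $\epsilon$ decreases or $\alpha$ increases. It is therefore enough to prove the bound with $O(\epsilon)$ in place of $o(1)$, for rational $\alpha$ and small rational $\epsilon$.

Let $J$ run over the powers of two. Put $\rho=(2J)^{-\alpha}$, and define $\delta$ by $\delta^{2+\epsilon}=(2J)^{-1+\epsilon}$, so that $\delta=J^{-1/2+O(\epsilon)}$. Apply (4) with a sufficiently small parameter in place of $\epsilon$. Its left side is then $o(\delta)$ uniformly on $\{R\le\delta^{2+\epsilon}\}$. As $A^*$ has a left inverse, for large $J$,

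$$
\{R\le(2J)^{-1+\epsilon}\}\subset\mathcal G_\delta(A^*).
$$

Next apply Markov's inequality and the Borel–Cantelli lemma to Lemma 10, with respect to Lebesgue measure on $A^*$. For almost every $A^*$ and all large $J$,

$$
\pi\big(\mathcal G_\delta(A^*)\cap\{s>\rho\}\big)\le J^{-(\kappa+kl+l)/2+\alpha l+O(\epsilon)} .
$$

This step does not involve the data. Fix such an $A^*$. Using (5) on $\{R>(2J)^{-1+\epsilon}\}$ and $\mathbb Ee^{-\gamma\Lambda_J}\le1$ elsewhere,

$$
\mathbb E\int_{\mathcal E_{2J}}e^{-\gamma\Lambda_J}d\pi\le Ce^{-cJ^\epsilon}+J^{-(\kappa+kl+l)/2+\alpha l+O(\epsilon)} .
$$

The process $T\mapsto\int_{\mathcal E_{2J}}e^{-\gamma\Lambda_T}d\pi$ is a nonnegative supermartingale. Its supremum over $T\ge J$ exceeds $J^\epsilon$ times the right side with probability at most $J^{-\epsilon}$. Also $\mathcal E_T\subset\mathcal E_{2J}$ for $T\le2J$. By the Borel–Cantelli lemma, almost surely, for all large $T$,

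$$
\int_{\mathcal E_T}e^{-\gamma\Lambda_T}d\pi\le T^{-(\kappa+kl+l)/2+\alpha l+O(\epsilon)} .
$$

Dividing by the bound of Lemma 8 completes the proof. ∎

### A.4 Proof of Lemma 2

We need a version of the generic dimension count for Lipschitz families.

**Lemma 11.** *Let $E\subset\mathbb R^q$ be bounded, and let $\eta\mapsto p_\eta$ be a Lipschitz map from $E$ into the polynomials of degree at most $r$ on $\mathbb R^k$. If $l>q$, then for almost every $(x_1,\dots,x_l)$ no nonzero $p_\eta$ vanishes at all the $x_i$.*

*Proof.* Suppose $p_\eta\ne0$ vanishes at every $x_i$. For each $i$, take a derivative of lowest order that is nonzero at $x_i$. This gives a multi-index $\omega_i$ and a coordinate $j_i$ with

$$
\partial^{\omega_i}p_\eta(x_i)=0,\qquad\partial_{j_i}\partial^{\omega_i}p_\eta(x_i)\ne0 .
$$

By countable subadditivity we may fix all $(\omega_i,j_i)$ and an integer $N$. We then consider only tuples with $|x_i|\le N$ for which, for some $\eta$, these relations hold with the nonzero derivatives at least $2/N$ in modulus.

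Take a $\delta$-net of $E$ with at most $C\delta^{-q}$ points. For small $\delta$, each such tuple satisfies, at some net point $\eta'$,

$$
|\partial^{\omega_i}p_{\eta'}(x_i)|\le C\delta,\qquad|\partial_{j_i}\partial^{\omega_i}p_{\eta'}(x_i)|\ge1/N\qquad(i=1,\dots,l).
$$

A nonconstant univariate polynomial $p$ of degree at most $r$ takes each value at most $r$ times. So the set $\{|p|\le C\delta,\ |p'|\ge1/N\}$ has length at most $2CrN\delta$. By Fubini's theorem along coordinate $j_i$, each $x_i$ is confined, for given $\eta'$, to a set of volume $O(\delta)$. The tuples under consideration thus have outer measure $O(\delta^{l-q})$, which tends to zero. ∎

*Proof of Lemma 2.* Let $R(\theta)=0$ and $s(\eta)=0$.

*Step 1: reduction to $q$ parameters.* Suppose the input layer is dense. By (4), $A\mu_\eta=A^*\mu^*$, so $\mu^*$ is invariant along $\ker U$. By A5, the row space of $U$ contains $V$. Fix once and for all an $m$-dimensional space $V_0\supset V$. There is an orthogonal matrix $O$, fixing $V$ pointwise, such that the rows of $UO$ lie in $V_0$.

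The map $h\mapsto Oh$ preserves both $\nu$ and $\Phi^*$. Replacing $U$ by $UO$ therefore preserves $R$, $s$, and membership of $\Theta$ and of $\Theta^*$. So for either kind of input layer we may assume that $\eta$ lies in a fixed linear space of dimension $q$.

*Step 2: the simulated field lies in the true column space.* Let $\bar S_\eta=\int S_\eta\,d\nu$ and $\bar S^*=\int S^*d\nu$. By (4), $N_\eta a_i=a_i^*$ and $a_i^\top\Delta_\eta[1]a_i=0$. Since $s(\eta)=0$, the symmetric matrix $\Delta_\eta[1]$ has rank at most one. Hence $\Delta_\eta[1]a_i=0$, that is,

$$
\bar S_\eta a_i=N_\eta^\top\bar S^*a_i^* .
$$

Put $M_\eta=\bar S_\eta^{+}N_\eta^\top\bar S^*$, where $+$ denotes the pseudoinverse. Then $a_i-M_\eta a_i^*\in\ker\bar S_\eta$. Any $v$ in this kernel satisfies $v^\top\Phi_\eta(h,W)=0$ for almost every $(h,W)$. Therefore, almost everywhere,

$$
A\Phi_\eta=A^*\Xi_\eta,\qquad\text{where }\ \Xi_\eta=M_\eta^\top\Phi_\eta\in\mathbb R^k .
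\tag{7}
$$

The random vector $\Xi_\eta$ depends on neither $A$ nor $A^*$.

*Step 3: the projections determine the law of $\Xi_\eta$.* Let $E_j$ be the set of $\eta$, in the space of Step 1, for which all nonzero eigenvalues of $\bar S_\eta$ are at least $1/j$. Every such $\eta$ lies in some $E_j$. By A2, $\bar S_\eta$ and $N_\eta$ are Lipschitz in $\eta$. On $E_j$ the pseudoinverse is obtained by applying a fixed Lipschitz function to the eigenvalues, and this operation is Lipschitz in the Frobenius norm. So $M_\eta$ is bounded and Lipschitz on $E_j$.

For $r\ge1$ and $f$ in a countable dense subset of $L^2(\nu)$, consider the polynomial

$$
p_\eta(x)=\int f(h)\,\Big\{\mathbb E\big(x^\top\Xi_\eta(h,W)\big)^r-\mathbb E\big(x^\top\Phi^*(h,W)\big)^r\Big\}\,\nu(dh).
$$

By A2 its coefficients are Lipschitz on $E_j$. Discard the null sets of $A^*$ given by Lemma 11 for the countably many triples $(j,r,f)$.

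By $R(\theta)=0$, Lemma 6 and (7), $p_\eta$ vanishes at $a_1^*,\dots,a_l^*$. Hence $p_\eta\equiv0$ for all $r$ and $f$. For almost every $h$, the bounded vectors $\Xi_\eta(h,W)$ and $\Phi^*(h,W)$ then have the same mixed moments, and so the same law. By (7), $Q^\theta(\cdot\mid h)=P(\cdot\mid h)$ for almost every $h$. By continuity this holds for all $h$.

Finally, suppose $K=k$ and assume only $R(\theta)=0$. The relations $N_\eta a_i=a_i^*$ force $N_\eta$ to be invertible. Thus (7) holds with $M_\eta=N_\eta^{-1}$, and Step 3 applies with $E_j=\{|N_\eta^{-1}|\le j\}$. ∎

### A.5 Proof of Theorem 3

By Lemma 2, the continuous function $R+s$ is positive on the compact set $\{\operatorname{dist}(\theta,\Theta^*)\ge\epsilon\}$, and so is bounded away from zero there. For every $\alpha\in(0,1/2)$ this set is therefore eventually contained in $\{R>T^{-1/2}\}\cup\{s>T^{-\alpha}\}$. Apply Lemma 1 and let $\alpha\downarrow0$ to obtain (2).

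For (3), take any $0<\alpha<\frac12(1-q/l)$. By Lemma 1 and (4), with posterior probability tending to one, both $s(\eta)$ and the left side of (4) are at most $T^{-\alpha}$ for all $i$. Consider such a $\theta$.

For $\|f\|\le1$, write $\Delta_\eta[f]=\lambda vv^\top+E$, where $E$ has operator norm at most $T^{-\alpha}$. Then $|\lambda|(v^\top a_i)^2\le(1+B^2)T^{-\alpha}$ for every $i$. Consequently, for every pair $i,j$,

$$
|a_i^\top\Delta_\eta[f]a_j|\le|\lambda|\,|v^\top a_i|\,|v^\top a_j|+B^2T^{-\alpha}\le(1+2B^2)T^{-\alpha}.
$$

Taking the supremum over $f$ gives $\|a_i^\top\Delta_\eta a_j\|\le CT^{-\alpha}$. Since $|N_\eta a_i-a_i^*|\le T^{-\alpha}$, it follows that

$$
\|AS_\eta A^\top-A^*S^*A^{*\top}\|\le CT^{-\alpha}.
$$

The conditional means are bounded and differ by at most $T^{-\alpha}$ in $L^2(\nu)$. Hence $\|\Sigma_\theta-\Sigma_{\theta^*}\|\le CT^{-\alpha}$, and (3) follows on taking $\alpha$ close to $\frac12(1-q/l)$. ∎

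### A.6 Proof of Corollary 4

Let $d_J(\theta,h)$ be the total variation distance between the laws of the first $J+r$ steps under $Q^\theta$ and under $P$, both started from $h$. The transition densities are jointly continuous by A2. By Scheffé's lemma $d_J$ is continuous, and it vanishes on $\Theta^*\times\mathbb R^n$. The inputs $H_{T+1}$ are tight. Uniform continuity on compact sets and (2) therefore give

$$
\int d_J(\theta,H_{T+1})\,\pi_T(d\theta)\longrightarrow0\quad\text{in probability.}
$$

By Remark 1, the chain of inputs satisfies a $\tau$-step Doeblin condition with a constant $c$ that does not depend on $\theta$. Under any $\theta$, the law of the block at lead $j\ge J$ is thus within $(1-c)^{\lfloor J/\tau\rfloor}$ of its law at lead $J$. By convexity of total variation,

$$
\sup_{j\ge0}d_{\mathrm{TV}}(\hat P_{T,j},P_{T,j})\le\int d_J(\theta,H_{T+1})\,\pi_T(d\theta)+2(1-c)^{\lfloor J/\tau\rfloor}.
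$$

Let $T\to\infty$ and then $J\to\infty$. ∎

## Appendix B Proof of Theorem 5

**A symmetry of the loss.** Let $\mathcal O=\{\theta:|\xi|\ge1/2\}$, and let $\iota$ exchange the two entries of $a_1$. On $\mathcal O$ the two features are independent and identically distributed. So $\iota$ preserves $L_T$ there, and it also preserves the prior.

Suppose $\theta\in\mathcal O\cap\Theta^*$. The means where $\psi_0\ne0$ give $a_{i1}+a_{i2}=a_i^*$. The covariance of the first two outputs where $\psi_2\ne0$ gives $a_{11}a_{21}+a_{12}a_{22}=a_1^*a_2^*$. If also $\iota\theta\in\Theta^*$, then $a_{12}a_{21}+a_{11}a_{22}=a_1^*a_2^*$. Adding the last two identities gives $a_1^*a_2^*=2a_1^*a_2^*$, which is impossible.

By compactness there is $\epsilon>0$ such that, for each $\theta\in\mathcal O$, at least one of $\theta$ and $\iota\theta$ is at distance at least $\epsilon$ from $\Theta^*$. In particular,

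$$
\pi_T\big(\operatorname{dist}(\theta,\Theta^*)\ge\epsilon\big)\ge\tfrac12\,\pi_T(\mathcal O).
\tag{8}
$$

**The minimizers.** If $|\xi|<1/2$, replace $\xi$ by a vector of norm $1-|\xi|$, and replace each $a_i$ by $(a_{i1},g(\xi)a_{i2})$. This gives a point of $\mathcal O$ with the same forecast law. The continuous function $L_T$ therefore attains its minimum at some $\theta\in\mathcal O$, and also at $\iota\theta$. This proves the first claim.

**The posterior.** Put $x_i=a_{i1}+g(\xi)a_{i2}$. Where $\psi_0\ne0$ or $\psi_1\ne0$, the forecast and the truth are both Gaussian with variance $\sigma^2$. Their contribution to $D$ is then at least a constant times the squared difference of their means, as these are bounded. Hence

$$
R(\theta)\ge c\sum_{i=1}^l\big\{(x_i-a_i^*)^2+\beta(\xi)^2x_i^2\big\}.
$$

Outside $\mathcal O$ we have $\beta(\xi)\ge|\xi|/2$. Also $|\beta a_1^*|\le|\beta x_1|+|x_1-a_1^*|$. Thus $R(\theta)\ge c\{|\xi|^2+\sum_i(x_i-a_i^*)^2\}$ outside $\mathcal O$. Integrate (5) first over the $a_{i1}$ and then over the remaining variables. By Markov's inequality, with probability at least $3/4$,

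$$
\int_{\Theta\setminus\mathcal O}e^{-\gamma\Lambda_T}d\pi\le CT^{-(q+l)/2}.
$$

Next let $\mathcal B\subset\mathcal O$ be the set where $|\xi|\ge1$ and $|a_i-(a_i^*,0)|\le T^{-1/2}$ for all $i$. It has prior mass at least $cT^{-l}$. On $\mathcal B$, Lemma 6 gives $D_{1:T}\le C$, so Lemma 7 gives $\mathbb Ee^{\gamma\Lambda_T}\le C$. By Markov's and Jensen's inequalities, with probability at least $3/4$,

$$
\int_{\mathcal O}e^{-\gamma\Lambda_T}d\pi\ge\frac{\pi(\mathcal B)}{\int e^{\gamma\Lambda_T}d\pi(\cdot\mid\mathcal B)}\ge cT^{-l}.
$$

Both bounds hold with probability at least $1/2$, and then $\pi_T(\mathcal O)\ge c\min\{1,T^{-(l-q)/2}\}$. The second claim follows from (8). ∎
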